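# How small can the largest entry of a sample correlation matrix from a normal population be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ be the largest off-diagonal entry of the sample correlation matrix of $n$ observations from a $p$-variate normal population, and let $L_n'$ be the largest in absolute value. Suppose that $p\to\infty$ and $\log p\le c_0n$, where $c_0$ is a small absolute constant. We determine, up to a uniform $o(1)$, the supremum of the distribution functions of $L_n$ and $L_n'$ over all population correlation matrices. For $L_n'$, independence is extremal. For $L_n$, the extremal population is the regular simplex for small $p$ and the cross-polytope for large $p$, with a transition at $p\sim\sqrt{2n\log n}/\log 2$. The restriction on $\log p$ has the right order: if $\log p\ge4n\to\infty$, both conclusions fail for populations built from spherical codes. As an application, we obtain the worst-case power of the largest-entry tests of independence in these two ranges.

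*2020 Mathematics Subject Classification.* Primary 62E20; Secondary 62H15, 60E15.

*Keywords.* Sample correlation matrices; Coherence; Stochastic order; Chen–Stein method; Spherical codes.

## 1. Introduction

When many variables are observed on few subjects, some pairs look strongly correlated by chance. This effect is usually calibrated under independence. We ask whether dependence among the variables can make it smaller, and by how much.

Let $\hat\rho_{ij}$, $1\le i,j\le p$, be the Pearson correlation coefficients of $n$ independent observations from a $p$-variate normal population with correlation matrix $R=(R_{ij})$. Write $P_R$ for the corresponding probability, and put
$$L_n=\max_{i<j}\hat\rho_{ij},\qquad L_n'=\max_{i<j}|\hat\rho_{ij}|.$$

For independent variables, Jiang [11] found the Gumbel limit of $L_n'$ when $p$ is proportional to $n$. Cai and Jiang [2, 3] and Shao and Zhou [17] treated much higher dimensions. The first-order behavior is as follows.

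**Lemma 1.1.** (From Theorems 1–3 in [3]) *If $R=I$ and $n,p\to\infty$, then $(n/\log p)\log(1-L_n'^2)\to-4$ in probability.*

Dependent populations have mostly been studied one family at a time. Fan and Jiang [6] and Heiny, Jiang, Pham and Qi [8] treated equicorrelated populations, and Jiang and Pham [12] treated autoregressive and Toeplitz ones. In these works the correlations are nonnegative. Zhang, Zhang and Ding [20] studied 1-dependent populations and allowed either sign. Put
$$\mu_1=2\sqrt{\log p}-\frac{\log\log p}{4\sqrt{\log p}},\qquad F(x)=\exp\Big(-\frac{\mathrm e^{-x/2}}{4\sqrt{2\pi}}\Big).$$

**Lemma 1.2.** (Part of Theorem 1.7 in [20]) *Let $R$ be tridiagonal with constant off-diagonal entry $\rho_n$, where $\sup_n|\rho_n|<1/2$. Suppose that $p\to\infty$, $\log p=o(n^{1/3})$ and $\rho_n\sqrt{n/\log p}\to\lambda\in[-\infty,2-\sqrt2)$. Then $4\sqrt{\log p}\,(\sqrt{n-1}L_n-\mu_1)$ converges in distribution to $F$.*

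A small positive $\rho_n$ is enough to raise $L_n$ [20]. By Lemma 1.2, however, even $\rho_n=-0.49$ leaves it with the same limit as under independence. This suggests our question: *can any normal population lower $L_n$, and which one lowers it most?*

To our knowledge this extremal problem has not been considered, although it has two close relatives. For deterministic unit vectors, Rankin [16] showed that the simplex and the cross-polytope minimize the largest inner product when the number of vectors is at most twice the dimension. For a normal vector with standard marginals, independence makes the largest absolute coordinate stochastically *largest* (Šidák [18]), and the simplex does the same for the largest coordinate (Mulgund [14]). In our problem $R$ controls both the centers of the $\hat\rho_{ij}$ and their dependence, and these configurations appear as minimizers.

The main difficulty is that $R$ is arbitrary. It may be singular, it may have entries near $-1$, and there is no dependency graph. We split the correlation matrices into two classes according to the upper tail of their entries. In one class we use the Chen–Stein method with a regression coupling, as Holst and Janson [9] did for Gaussian sequences. In the other we combine a second moment bound with concentration, a device due to Frieze [7]. There we sharpen the concentration step by using many nearly orthogonal exceedances, in the spirit of Chatterjee's work [4] on multiple peaks.

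All limits are taken as $n\to\infty$. The letter $C$ denotes positive absolute constants that may change between occurrences, and $a\asymp b$ means $b/C\le a\le Cb$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The results are stated below. Section 2 contains the tools and three propositions, from which the theorems are deduced in Section 3. Section 4 gives the application to testing, and Section 5 proves two deferred lemmas.

**Assumption 1.3.** *We have $p=p_n\to\infty$ and $\log p\le c_0n$, where $c_0>0$ is a sufficiently small absolute constant.*

Suprema over $R$ run over all $p\times p$ correlation matrices. Two of these play a special role.

- The *simplex* $R^\triangle$ has all off-diagonal entries equal to $-1/(p-1)$.
- The *cross-polytope* $R^\diamond$ is the correlation matrix of the first $p$ terms of $(\xi_1,-\xi_1,\xi_2,-\xi_2,\dots)$, where the $\xi_i$ are independent $N(0,1)$.

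Let $h$ be the probability density on $\mathbb R$ proportional to $(\cosh x)^{-(n-2)}$. It is the density of $\operatorname{artanh}\hat\rho_{12}$ when $R_{12}=0$. Put $Q(x)=\int_x^\infty h$ and, for $|t|<1$,
$$\Lambda_\triangle(t)=\binom p2Q\Big(\operatorname{artanh}t+\operatorname{artanh}\frac1{p-1}\Big),\qquad \Lambda_\diamond(t)=\frac12\binom p2Q(\operatorname{artanh}t).$$

**Theorem 1.4.** *Under Assumption 1.3, uniformly in $t\in(-1,1)$,*
$$P_{R^\triangle}(L_n\le t)=\mathrm e^{-\Lambda_\triangle(t)}+o(1),\qquad P_{R^\diamond}(L_n\le t)=\mathrm e^{-\Lambda_\diamond(t)}+o(1),\tag{1}$$
*and*
$$\sup_RP_R(L_n\le t)=\exp\big(-\min\{\Lambda_\triangle(t),\Lambda_\diamond(t)\}\big)+o(1).\tag{2}$$

**Theorem 1.5.** *Under Assumption 1.3, uniformly in $t\in(0,1)$,*
$$\sup_RP_R(L_n'\le t)=P_I(L_n'\le t)+o(1).\tag{3}$$

The next theorem shows that $c_0$ cannot be taken large.

**Theorem 1.6.** *(i) If $\log p\ge4n$, there are correlation matrices $R_n$ and numbers $t_n\in(0,1)$ such that*
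$$P_{R_n}(L_n'\le t_n)\to1,\qquad P_I(L_n\le t_n)\to0,\qquad\min\{\Lambda_\triangle(t_n),\Lambda_\diamond(t_n)\}\to\infty.$$
*In particular, (2) and (3) both fail.*

*(ii) If $(\log p)/n\to\infty$, then for large $n$ we have $\operatorname{artanh}L_n\ge(\log p)/n-1$ almost surely under every $R$. Moreover, there are $R_n$ under which $(n/\log p)\operatorname{artanh}L_n'\to1$ in probability.*

Under independence the limit in (ii) is $2$, by Lemma 1.1. In the normalization of Lemma 1.2, Theorem 1.4 takes the following form.

**Corollary 1.7.** *Suppose that $p\to\infty$, $\log p=o(\sqrt n)$ and $2\sqrt{n\log p}/p\to\gamma\in[0,\infty)$. Then for every $x$,*
$$\sup_RP_R\Big(4\sqrt{\log p}\,\big(\sqrt{n-1}L_n-\mu_1\big)\le x\Big)\to F\big(x+2\max\{\gamma,\log2\}\big).$$

**Remark 1.8.** Positive semidefiniteness gives $\sum_{i<j}R_{ij}\ge-p/2$, so only a limited amount of negative correlation is available. The simplex spreads it evenly and shifts every $\hat\rho_{ij}$ slightly down. The cross-polytope concentrates it on $p/2$ pairs and halves the number of distinct sample correlations. By (2), no other use of it does asymptotically better. The two extremizers change places at $\gamma=\log2$, that is, at $p\sim\sqrt{2n\log n}/\log2$.

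**Remark 1.9.** The matrix $R^\diamond$ is tridiagonal, with off-diagonal $-1,0,-1,0,\dots$. Thus, for $\sqrt{n\log n}\ll p\le\mathrm e^{c_0n}$, a 1-dependent population is extremal among all normal populations, although it is not of the stationary kind in Lemma 1.2. Both extremizers are singular. The suprema are unchanged if $R$ is required to be positive definite, since the probabilities are continuous in $R$.

**Remark 1.10.** We have not optimized $c_0$, and we do not settle the range $c_0n<\log p<4n$.

## 2. Auxiliary Results

Put
$$N=n-1,\qquad\ell=\log p,\qquad\tau=\sqrt{\ell/N},\qquad\delta_0=10^{-4}.$$
Write $R_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i\in\mathbb R^d$. After the usual orthogonal transformation that removes the sample mean, $\hat\rho_{ij}$ is the cosine of the angle between $X_i=Gv_i$ and $X_j=Gv_j$. Here $G$ is an $N\times d$ matrix of independent standard normal variables.

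The letters $e,f$ denote unordered pairs of distinct indices. Put $z_e=\operatorname{artanh}\hat\rho_e$ and $\zeta_e=\operatorname{artanh}R_e$.

From Lemma 2.3(iii) to the end of this section, Assumption 1.3 is in force and $R$ may depend on $n$. The symbol $\varepsilon_n$ denotes any quantity with $|\varepsilon_n|\le C\tau+o(1)$, uniformly in the pairs concerned. We choose $c_0$ last, so that $\tau$ is as small as the finitely many absolute constants below require, even when $p$ is replaced by $2p$.

### 2.1. Some Technical Tools

**Lemma 2.1.** [Barbour, Holst and Janson [1], Theorem 1.B] *Let $(E_e)$ be finitely many events, with probabilities $g_e>0$. For each $e$, let $(E_f^e)_f$ be events on the same space whose joint law is that of $(E_f)_f$ given $E_e$. Then*
$$\Big|P(\text{no }E_e\text{ occurs})-\exp\Big(-\sum_eg_e\Big)\Big|\le\sum_eg_e\Big(g_e+\sum_{f\ne e}P(E_f\triangle E_f^e)\Big).$$

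**Lemma 2.2.** *The following standard inequalities hold.*

*(i) [Nelson [15]] If $U,V$ are jointly normal vectors with largest canonical correlation $\kappa$, then*
$$P(U\in A,V\in B)\le\big(P(U\in A)P(V\in B)\big)^{1/(1+\kappa)}.$$

*(ii) [Maurey [13]] For a Borel set $\Omega$ of $N\times d$ matrices, with distance measured in $\|\cdot\|_F$,*
$$P(G\in\Omega)\,P(\operatorname{dist}(G,\Omega)\ge u)\le\mathrm e^{-u^2/4}.$$

*(iii) [Davidson and Szarek [5], Theorem II.13] If $d\le N$, then with probability at least $1-2\mathrm e^{-u^2/2}$ all singular values of $G$ are within $\sqrt d+u$ of $\sqrt N$.*

*(iv) [Bernstein's inequality] Let $Y$ be a sum of at most two products $x_ix_j$ of centered jointly normal variables with variances at most $1$. Let $\sigma^2\ge\max\{1,\operatorname{Var}Y\}$. The mean of $N$ independent copies of $Y$ exceeds $EY+y$ with probability at most $\exp(-Ny^2/(2\sigma^2+Cy))$.*

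By (iv), when $\tau\le1$, a sample second moment of such variables is within $C\tau$ of its expectation except with probability $p^{-20}$.

**Lemma 2.3.** *(i) If $|R_e|<1$, the density of $z_e-\zeta_e$ is $h(x)\sqrt{1+R_e\tanh x}\,(1+O(1/N))$, uniformly in $x$ and $R_e$.*

*(ii) For $x\ge0$,*
$$(N-1)\tanh x\le\frac{h(x)}{Q(x)}\le(N-1)\tanh x+\sqrt N,\qquad Q(x)\asymp\frac{(\cosh x)^{-(N-1)}}{1+\sqrt N\tanh x}.\tag{4}$$

*(iii) Uniformly in $1\le u\le3$, we have $Q(u\tau)=p^{-u^2/2+\varepsilon_n}$.*

*Proof.* With $\rho=R_e$, Hotelling's formula [10] for the density of $\hat\rho_e$ is
$$a_N(1-\rho^2)^{N/2}(1-r^2)^{(N-3)/2}(1-\rho r)^{-N+1/2}\,{}_2F_1\Big(\tfrac12,\tfrac12;N+\tfrac12;\tfrac{1+\rho r}2\Big),$$
where $a_N$ depends only on $N$. The last factor is $1+O(1/N)$ uniformly. Substitute $r=\tanh(\zeta_e+x)$, use $1-\rho r=\cosh x/(\cosh\zeta_e\cosh(\zeta_e+x))$, and compare with the case $\rho=0$. This gives (i).

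Put $a=(N-1)\tanh x$. Since $0\le-(\log h)''\le N$, for $y\ge0$ we have
$$\mathrm e^{-ay-Ny^2/2}\le h(x+y)/h(x)\le\mathrm e^{-ay}.$$
Integrate over $y$, using the Mills ratio bound $\int_0^\infty\mathrm e^{-uy-y^2/2}dy\ge1/(1+u)$. Together with $h(0)\asymp\sqrt N$, this gives (ii). Part (iii) follows from (ii) and $\log\cosh x=x^2/2+O(x^4)$. □

Most of the work concerns matrices satisfying
$$R_{ij}\le4\tau\quad\text{for all }i\ne j.\tag{5}$$
No lower bound on the entries is imposed. Let $\phi(r)$ be the proportion of pairs with $R_e\ge r$, and define
$$r_*=\max\big(\{0\}\cup\{r>0:\phi(r)\ge p^{-1000r}\}\big).$$
The maximum exists because $\phi$ is left-continuous, and (5) gives $r_*\le4\tau$. Also put
$$\delta_{ef}=\max\{|R_{ik}|:i\in e,\ k\in f\}.$$
This equals $1$ when $e$ and $f$ meet.

The next lemma controls the negative entries by the positive ones. It uses tensor powers, as in Welch's bound [19].

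**Lemma 2.4.** *If $\max\{10r_*,1/\ell\}\le\delta\le\delta_0$, then at most $Cp^{4-100\delta}$ couples $(e,f)$ have $\delta_{ef}\ge\delta$.*

*Proof.* Choose an odd integer $k\in[100\delta\ell,200\delta\ell]$. For a uniformly random pair $e$, the variable $(R_e)_+$ is stochastically at most $r_*+\mathcal E/(1000\ell)$, where $\mathcal E$ is standard exponential. Its $L^k$ norm is therefore at most $r_*+k/(1000\ell)\le\delta/\mathrm e$.

Since $k$ is odd and $\sum_{i,j}R_{ij}^k=|\sum_iv_i^{\otimes k}|^2\ge0$,
$$\sum_{i,j}|R_{ij}|^k\le2\sum_{i,j}(R_{ij})_+^k\le2p+2p^2(\delta/\mathrm e)^k\le4p^2(\delta/\mathrm e)^k.$$
The last step uses $200\delta\log(\mathrm e/\delta)\le1$. Hence at most $4p^{2-100\delta}$ entries of $R$, diagonal included, have modulus at least $\delta$. Each of them belongs to at most $p^2$ couples. □

Call a family of events
$$E_e=\{z_e-\zeta_e>s_e\},\qquad g_e=P(E_e),\qquad e\in\mathcal F,$$
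*regular* if, uniformly in $e\in\mathcal F$,
$$|R_e|\le4\tau+o(1),\qquad|2+\log_pg_e|\le10^5\tau+o(1).$$
By Lemma 2.3, a regular family has $g_e\asymp Q(s_e)$, $g_e\ge p^{-3}$ and $s_e=(2+\varepsilon_n)\tau$. Write $\bar g=\max_eg_e$.

Fix $\theta\in(0,1/10]$, and call $i$ and $i'$ *partners* if $R_{ii'}<-1+\theta$. Under (5) an index has at most one partner, since two partners of the same index would have correlation at least $2(0.9)^2-1$. If $i,j$ have partners $i',j'$ and $j\ne i'$, we call the disjoint pairs $\{i,j\}$ and $\{i',j'\}$ *twins*.

**Lemma 2.5.** *Assume (5), and let $(E_e)_{e\in\mathcal F}$ be regular. For large $n$ the following hold.*

*(i) If $\delta_{ef}\le\delta_0$, then $P(E_e\cap E_f)\le\bar g^2p^{18\delta_{ef}}$.*

*(ii) For each $e$ there is a set $\mathcal N(e)\ni e$ of at most $C$ pairs such that, for every $\delta$ as in Lemma 2.4,*
$$\sum_e\ \sum_{f\notin\mathcal N(e),\ \delta_{ef}>\delta}P(E_e\cap E_f)\le C\bar g^2p^{4-64\delta}+p^{-1/2}.$$

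*(iii) If $e\ne f$ are not twins, then $P(E_e\cap E_f)\le p^{-2-\theta/2+\varepsilon_n}$.*

The proof is in Section 5.

### 2.2. Three Propositions

Call $\theta$ *admissible* if either $\theta=1/10$, or $\theta\in(0,1/10]$ is fixed and $\tau\to0$. For admissible $\theta$, the bound in Lemma 2.5(iii) is $o(p^{-2})$.

The first proposition says that, when $r_*$ is small, twins are the only obstacle to Poisson approximation.

**Proposition 2.6.** *Assume (5) and $r_*\le\ell^{-3/4}$, and let $\theta$ be admissible. Let $(E_e)_{e\in\mathcal F}$ be a regular family in which no two pairs are twins, with $\bar g\le\ell^2p^{-2}$ and $\sum_eg_e=O(1)$. Then*
$$P(\text{no }E_e\text{ occurs})=\exp\Big(-\sum_eg_e\Big)+o(1).$$

*Proof.* For $e=\{i,j\}$, let $X_e$ be the $N\times2$ matrix $(X_i,X_j)$ and let $\Sigma_e$ be the covariance matrix of one of its rows. Let $\tilde X_e$ be independent of $G$, with the law of $X_e$ given $E_e$. Replace each column $X_k$ by
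$$X_k+(\tilde X_e-X_e)\,\Sigma_e^{-1}(R_{ik},R_{jk})^\top.$$
The residuals of the regression on $X_e$ are independent of $X_e$. Hence the new columns have the joint law of the old ones given $E_e$. Let $E_f^e$ be the event $E_f$ evaluated on the new columns. The following estimate is proved in Section 5.

**Lemma 2.7.** *Uniformly over $e,f\in\mathcal F$ with $\delta_{ef}\le\ell^{-2/3}$, we have $P(E_f\triangle E_f^e)=o(g_f)$.*

Apply Lemma 2.1, and put $\delta=\ell^{-2/3}$. We have $\sum g_e^2=o(1)$, and by Lemma 2.7 the couples with $\delta_{ef}\le\delta$ contribute $o(1)$. For the other couples use
$$g_eP(E_f\triangle E_f^e)\le g_eg_f+P(E_e\cap E_f).$$
By Lemmas 2.4 and 2.5, their total contribution is at most
$$C\ell^4\exp(-64\ell^{1/3})+p^{-1/2}+Cp^2\cdot o(p^{-2})=o(1).\qquad\square$$

When $r_*$ is large, the dependence among the $\hat\rho_e$ need not be negligible. The second proposition shows that the upward shift of their centers always outweighs it.

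In the rest of this section, fix $\Lambda\in(0,\infty)$ and define $s$ and $\eta$ by
$$\binom p2Q(s)=\Lambda,\qquad\eta=N\tanh s.\tag{6}$$
By Lemma 2.3, $s=(2+\varepsilon_n)\tau$ and $\eta=(2+\varepsilon_n)\sqrt{N\ell}$. By (4),
$$Q(s-x/\eta)=(1+o(1))\,\mathrm e^xQ(s)\quad\text{uniformly for bounded }x.\tag{7}$$

**Proposition 2.8.** *If (5) holds and $r_*>\ell^{-3/4}$, then $P_R(L_n\le\tanh s)\to0$.*

*Proof.* Write $r=r_*$ and $\delta=100r$. Then $\delta$ is in the range of Lemma 2.4, and $p^r\ge\exp(\ell^{1/4})$.

*Step 1: many nearly orthogonal exceedances.* Let $\mathcal F=\{e:R_e\ge r\}$, so that $|\mathcal F|\ge\binom p2p^{-1000r}$. Define $s'$ by $Q(s')=p^{-2+5400r}$. The events $E_e=\{z_e-\zeta_e>s'\}$, $e\in\mathcal F$, form a regular family with $g_e\asymp Q(s')$.

Let $W$ be the number of these events that occur. Let $W_1$ be the number of couples $(e,f)$, including those with $e=f$, such that $E_e$ and $E_f$ occur and $\delta_{ef}>\delta$. Then $m=EW\ge p^{4400r}/C$, and Lemma 2.5 gives
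$$EW_1\le Cp^{10800r-6400r}+p^{-1/2}+Cm\le Cm,\qquad EW^2\le Cm^2p^{1800r}.$$
By the Paley–Zygmund and Markov inequalities,
$$P(W\ge m/2)\ge p^{-1800r}/C,\qquad P(W_1>r^2m^2/4)\le Cr^{-2}p^{-4400r}.$$
Also $\min_i|X_i|\ge\sqrt N/2$ except with probability $p^{-19}$. Hence, for large $n$, the set of matrices
$$\Omega=\{W>0,\ W_1\le r^2W^2,\ \min_i|X_i|\ge\sqrt N/2\}$$
has probability at least $p^{-2000r}$.

*Step 2: one exceedance survives a perturbation.* By Lemma 2.2(ii), with probability at least $1-p^{-500r}\to1$ we can write
$$G=G_0+\Delta,\qquad G_0\in\Omega,\qquad\|\Delta\|_F^2\le10^4r\ell.$$
Evaluate $W$ and $W_1$ at $G_0$, and put
$$M=\frac1{2W}\sum(v_iv_i^\top+v_jv_j^\top),$$
where the sum is over the $W$ pairs $\{i,j\}$ whose events occur at $G_0$. Then
$$\|M\|^2\le\operatorname{tr}M^2\le\delta^2+W_1/W^2\le(101r)^2.$$
So $\operatorname{tr}(\Delta M\Delta^\top)\le Cr^2\ell$, and one of these pairs satisfies $|\Delta v_i|^2+|\Delta v_j|^2\le Cr^2\ell$. In passing from $G_0$ to $G$, its sample correlation changes by at most $Cr\tau$. Since $\zeta_e\ge r$ on $\mathcal F$, we obtain
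$$L_n\ge\tanh(s'+r)-Cr\tau.$$

Finally, $\log(Q(s')/Q(s))\le5401r\ell$ for large $n$, and $h/Q\ge N\tau/2$ on $[\tau,3\tau]$. Therefore $s'\ge s-Cr\tau$. Since $\tau$ is small, $L_n>\tanh s$. □

The third proposition reduces the problem to an inequality that is linear in the entries of $R$. Let $\mathcal M$ be the set of pairs of partners, and let $\mathcal T$ be the set of pairs that have a twin.

**Proposition 2.9.** *Let $b=b_n\le0$ tend to $0$, put $t=\tanh(s+\operatorname{artanh}b)$, and let $\theta$ be admissible.*

*(i) If $\max_eR_e>b+4\tau$, then $P_R(L_n\le t)\to0$.*

*(ii) Suppose that $\max_eR_e\le b+4\tau$, and put*
$$A_n=\binom p2^{-1}\sum_{e\notin\mathcal M}\Big(1+\eta(R_e-b)-\mathbf 1_{\mathcal T}(e)\log2\Big).$$
*If $\liminf A_n\ge a$ for some $a\in(0,1]$, then $\limsup P_R(L_n\le t)\le\mathrm e^{-a\Lambda}$.*

*Proof.* For $|R_e|<1$ we have
$$\{\hat\rho_e>t\}=\{z_e-\zeta_e>s-(\zeta_e-\operatorname{artanh}b)\}.\tag{8}$$
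Moreover, $\zeta_e-\operatorname{artanh}b\ge R_e-b$ whenever $R_e\ge b$. In case (i), Lemma 2.3 therefore gives $P(\hat\rho_e\le t)\le CQ(\tau)\to0$ for a maximizing pair. The case $R_e=1$ is trivial.

In case (ii), condition (5) holds and $t\le\tanh s$. By Proposition 2.8 and passage to subsequences, we may assume $r_*\le\ell^{-3/4}$. Put $x_e=\eta(R_e-b)$, so that $x_e\le12\ell$, and let
$$\psi(x)=\max\{\mathrm e^{-1},\ 1+x,\ 2(1+x-\log2)\}.$$
We claim that there is a sequence $\iota_n\to0$ such that
$$P(\hat\rho_e>t)\ge(1-\iota_n)Q(s)\psi(x_e)\quad\text{whenever }x_e\ge-1.\tag{9}$$

It is enough to check this along sequences of pairs for which $x_e$ is bounded or tends to infinity. In the first case $R_e\to0$. Then (7), (8) and Lemma 2.3(i) show that the probability is $(1+o(1))Q(s)\mathrm e^{x_e}$, and $\mathrm e^x\ge\psi(x)$ for $x\ge-1$. In the second case use $h/Q\ge\eta/6$ on $[\tau,s]$ and $Q(\tau)\ge pQ(s)$. The probability is then at least
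$$\tfrac12Q(s-x_e/\eta)\ge\tfrac12Q(s)\min\{\mathrm e^{x_e/6},p\}.$$
This eventually exceeds $Q(s)\psi(x_e)$, because $x_e\le12\ell$. So (9) holds.

For $e\notin\mathcal M$ with $x_e\ge-1$, let $g_e$ be the right side of (9). By raising the threshold in (8), choose an event $E_e=\{z_e-\zeta_e>s_e\}\subset\{\hat\rho_e>t\}$ of probability exactly $g_e$. For all other pairs put $g_e=0$ and discard them. From each two twins, discard also the one with the smaller $g_e$, breaking ties arbitrarily.

The remaining family is regular, contains no two twins, and has $\bar g\le\ell^2p^{-2}$. By the definition of $\psi$, the sum of its probabilities is at least
$$\sum_{e\notin\mathcal T}g_e+\frac12\sum_{e\in\mathcal T}g_e\ \ge\ (1-\iota_n)Q(s)\sum_{e\notin\mathcal M}\big(1+x_e-\mathbf 1_{\mathcal T}(e)\log2\big)_+\ \ge\ (1-\iota_n)\Lambda A_n.$$
Since $\bar g\to0$, we can discard further pairs so that the sum tends to $a\Lambda$. Proposition 2.6 now gives the result. □

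## 3. Proofs of Main Results

### 3.1. Proof of Theorem 1.4

*Proof.* Both sides of each asserted formula are monotone in $t$, and $\Lambda_\triangle,\Lambda_\diamond$ are continuous. It therefore suffices to prove each formula at the threshold where its exponent equals a fixed $\Lambda\in(0,\infty)$.

Let $s,\eta$ be as in (6), and define $t_\triangle,t_\diamond$ by $\Lambda_\triangle(t_\triangle)=\Lambda_\diamond(t_\diamond)=\Lambda$. By (7), these thresholds have the form $\tanh(s+\operatorname{artanh}b)$ with, respectively,
$$b_\triangle=-\frac1{p-1},\qquad b_\diamond=-\frac{\log2+o(1)}\eta.$$

*Step 1: the two examples.* Both matrices satisfy (5) and have $r_*=0$. For $R^\triangle$, apply Proposition 2.6 to all the events $\{\hat\rho_e>t_\triangle\}$. Each has probability $(1+o(1))Q(s)$.

For $R^\diamond$, partners have sample correlation $-1$ and twins have equal sample correlations. After removing the pairs of partners and one of each two twins, $L_n$ is a maximum over $\frac12\binom p2+O(p)$ pairs. Each has $R_e=0$ and exceeds $t_\diamond$ with probability $2Q(s)$. Proposition 2.6 applies again.

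This proves (1), and hence the lower bound in (2).

*Step 2: arbitrary matrices.* The exponent in (2) equals $\Lambda$ at $t=\min\{t_\triangle,t_\diamond\}$, which corresponds to $b=\min\{b_\triangle,b_\diamond\}$. Put
$$\gamma_n=\frac\eta{p-1},\qquad\Gamma_n=-\eta b=\max\{\gamma_n,\ \log2+o(1)\}.$$
Take any sequence $R=R_n$. We must show that $\limsup P_R(L_n\le t)\le\mathrm e^{-\Lambda}$, and we may pass to subsequences. By Proposition 2.9(i), we may assume $\max_eR_e\le b+4\tau$.

Let $\alpha$ be the proportion of indices that have a partner. Then $|\mathcal M|=\alpha p/2$ and $|\mathcal T|\le\alpha\binom p2$. From $|\sum_iv_i|^2\ge0$ we get
$$\sum_{e\notin\mathcal M}R_e\ge-\frac p2+(1-\theta)\frac{\alpha p}2.$$
Consequently
$$A_n\ge\Big(1-\frac\alpha{p-1}\Big)(1+\Gamma_n)-\gamma_n(1-\alpha+\alpha\theta)-\alpha\log2.\tag{10}$$
If $\gamma_n\ge1$, then $\Gamma_n=\gamma_n$, and the right side of (10) equals
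$$1-\frac\alpha{p-1}+\alpha\Big[\gamma_n\Big(1-\theta-\frac1{p-1}\Big)-\log2\Big]\ge1-o(1).$$
If $\gamma_n<1$, use $\Gamma_n\ge(1-\alpha)\gamma_n+\alpha\log2-o(1)$ in (10). In both cases
$$A_n\ge1-\theta\min\{\gamma_n,1\}-o(1).$$

If $\gamma_n\to0$, apply Proposition 2.9(ii) with $\theta=1/10$ and $a=1$. If $\gamma_n$ stays bounded away from zero, then $p=O(\sqrt{N\ell})$. Hence $\tau\to0$ and every $\theta\in(0,1/10]$ is admissible. Apply the proposition with $a=1-\theta$, and let $\theta\downarrow0$. □

### 3.2. Proof of Theorem 1.5

*Proof.* Adjoin to the population the negatives of its $p$ variables, and call the new correlation matrix $\tilde R$. The statistic $L_n'$ of the original population is the statistic $L_n$ of the new one. If $R=I$, then $\tilde R$ is the cross-polytope on $2p$ variables, up to relabeling.

Work in dimension $2p$. By (1) and monotonicity, it suffices to prove $\limsup P_{\tilde R}(L_n\le t_\diamond)\le\mathrm e^{-\Lambda}$ for each fixed $\Lambda$. Apply Proposition 2.9 with $b=b_\diamond$ and $\theta=1/10$. Case (i) gives the claim at once.

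In case (ii), all off-diagonal entries of $R$ have modulus at most $4\tau$. So the partner of each variable is its negative, and every pair outside $\mathcal M$ has a twin. The entries of $\tilde R$ over these pairs sum to zero. Since $-\eta b_\diamond\to\log2$, we get $A_n\to1$, as required. □

### 3.3. Proof of Theorem 1.6

*Proof.* Put $\beta=\ell/N$.

*Step 1: the population.* We use the classical greedy construction of a spherical code. Let $2\le d\le N$, and define $\zeta>0$ by $(\cosh\zeta)^{d-1}=p$. For a unit vector $v$ and a uniformly distributed unit vector $u\in\mathbb R^d$, the variable $1-\langle u,v\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law is stochastically larger than $\mathrm{Beta}(\frac{d-1}2,1)$, so
$$P(|\langle u,v\rangle|>\tanh\zeta)\le(\cosh\zeta)^{-(d-1)}=1/p.$$
We can therefore choose $v_1,\dots,v_p$ one at a time so that $|\zeta_e|\le\zeta\le\ell/(d-1)+\log2$ for every pair. Let $R_n$ be their Gram matrix.

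*Step 2: distortion.* Let $K$ be the ratio of the extreme singular values of $G$, and put $w_i=v_i/|Gv_i|$. For $e=\{i,j\}$,
$$\mathrm e^{|z_e|}=\max_\pm\frac{|G(w_i\pm w_j)|}{|G(w_i\mp w_j)|}\le K\max_\pm\frac{|w_i\pm w_j|}{|w_i\mp w_j|}\le K\mathrm e^{|\zeta_e|}.$$
This is a form of Wielandt's inequality, and its last step uses $2|w_i||w_j|\le|w_i|^2+|w_j|^2$. Hence
$$\operatorname{artanh}L_n'\le\frac\ell{d-1}+\log2+\log K.\tag{11}$$

*Step 3: proof of (i).* Here $\beta\ge4$. Take $d=\lfloor0.8N\rfloor$ and $t_n=\tanh(1.99\beta+\log2)$. Since $(1+\sqrt{0.8})/(1-\sqrt{0.8})<18$, Lemma 2.2(iii) gives $P(K\le18)\to1$. For large $n$ we have $\ell/(d-1)\le1.26\beta$, while $\log18<2.92\le0.73\beta$. Thus (11) gives $P_{R_n}(L_n'\le t_n)\to1$.

On the other hand, $\cosh(\operatorname{artanh}t_n+\operatorname{artanh}\frac1{p-1})\le\mathrm e^{1.995\beta}$ for large $n$. By (4),
$$\min\{\Lambda_\triangle(t_n),\Lambda_\diamond(t_n)\}\ge p^{0.005}/(C\sqrt N)\to\infty.$$
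When $R=I$, the $\hat\rho_e$ are pairwise independent [3, Lemma 4.1]. Chebyshev's inequality then gives $P_I(L_n\le t_n)\le1/(2\Lambda_\diamond(t_n))\to0$.

*Step 4: proof of (ii).* Let $\varphi=\arccos L_n$, which we may assume positive. The open caps of angular radius $\varphi/2$ around the points $X_i/|X_i|$ are disjoint. By (4), each has normalized measure at least $\sin^{N-1}(\varphi/2)/(C\sqrt N)$. For large $n$ this forces $\sin(\varphi/2)\le2\mathrm e^{-\beta}$, and so
$$\operatorname{artanh}L_n=\log\cot(\varphi/2)\ge\beta-1.$$

Conversely, fix $a\in(0,1)$ and take $d=\lfloor aN\rfloor$. By (11) and Lemma 2.2(iii), $\operatorname{artanh}L_n'\le(1/a+o(1))\beta$ with probability tending to one. Letting $a\uparrow1$ sufficiently slowly completes the proof. □

### 3.4. Proof of Corollary 1.7

*Proof.* Put $t=(\mu_1+x/(4\sqrt\ell))/\sqrt N$. Then $Nt^2=4\ell-\log\ell+x+o(1)$ and $Nt^4\to0$. By (4) and $h(0)\sim\sqrt{N/(2\pi)}$,
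$$\binom p2Q(\operatorname{artanh}t)\sim\frac{p^2(1-t^2)^{(N-1)/2}}{2t\sqrt{2\pi N}}\to\frac{\mathrm e^{-x/2}}{4\sqrt{2\pi}}.$$
By (7), $\Lambda_\triangle(t)$ tends to $\mathrm e^{-\gamma}$ times this limit, and $\Lambda_\diamond(t)$ tends to half of it. Now apply (2). □

## 4. Testing independence

Consider $H_0:R=I$ against all other normal populations, at a fixed level $\alpha\in(0,1)$. The two-sided test of [2, 3] rejects when $L_n'>t_\alpha'$. The one-sided test, as in [20], rejects when $L_n>t_\alpha$. We take $t_\alpha'$ and $t_\alpha$ to be the exact null quantiles.

Under Assumption 1.3, Theorem 1.5 gives
$$\inf_RP_R(L_n'>t_\alpha')\to\alpha.$$
Thus the two-sided test is asymptotically unbiased, uniformly over all alternatives. No sparsity or eigenvalue condition is needed.

The one-sided test is biased. Proposition 2.6 with $R=I$ shows that $\binom p2Q(\operatorname{artanh}t_\alpha)\to-\log(1-\alpha)$. Suppose that Assumption 1.3 holds and $2\sqrt{n\log p}/p\to\gamma\in[0,\infty]$. Then (2) and (7) give
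$$\inf_RP_R(L_n>t_\alpha)\to1-(1-\alpha)^{\min\{1/2,\ \mathrm e^{-\gamma}\}}.$$
The worst-case power therefore tends to $1-\sqrt{1-\alpha}$ when $p\gg\sqrt{n\log n}$, and to $0$ when $p\ll\sqrt{n\log n}$.

Finally, suppose that $\log p\ge4n$. By Theorem 1.6(i), both critical values eventually exceed $t_n$. Hence both tests have power tending to $0$ against $R_n$, although this matrix has rank less than $n$.

## 5. Proofs of Lemmas 2.5 and 2.7

### 5.1. Proof of Lemma 2.5

*Proof.* Write $e=\{i,j\}$ and $f=\{k,l\}$.

*Step 1: proof of (i).* The cross-covariance matrix of a row of $X_e$ and the same row of $X_f$ has norm at most $2\delta_{ef}$. Since $R_e$ and $R_f$ are small, the largest canonical correlation is at most $3\delta_{ef}$. By Lemma 2.2(i) and $\bar g\ge p^{-3}$,
$$P(E_e\cap E_f)\le\bar g^{2-6\delta_{ef}}\le\bar g^2p^{18\delta_{ef}}.$$

*Step 2: a bound for all couples.* Put $\omega=R_{ik}R_{jl}+R_{il}R_{jk}$ and $S_{ab}=\langle X_a,X_b\rangle/N-R_{ab}$. Except with probability $Cp^{-20}$, we have $|S_{ab}|\le C\tau$ for all $a,b\in e\cup f$. On this event, the identity
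$$\hat\rho_e=\frac{R_e+S_{ij}}{\sqrt{(1+S_{ii})(1+S_{jj})}}$$
gives $z_e-\zeta_e=S_{ij}+\varepsilon_n\tau$, and similarly for $f$. So $E_e\cap E_f$ forces $S_{ij}+S_{kl}\ge(4+\varepsilon_n)\tau$.

The left side is a mean of $N$ independent centered variables of variance $2+2\omega+R_e^2+R_f^2$. Lemma 2.2(iv) yields
$$P(E_e\cap E_f)\le p^{-4/(1+\omega_+)+\varepsilon_n}.\tag{12}$$

*Step 3: proof of (ii).* Let $B(i)=\{k:|R_{ik}|>\delta_0\}$ and $q=|B(i)|-1$. By (5), every $k\in B(i)\setminus\{i\}$ has $R_{ik}<-\delta_0$. Hence
$$q^2\delta_0^2\le\Big|\sum_{k\in B(i)\setminus\{i\}}v_k\Big|^2\le q+4\tau q^2.$$
Since $\tau$ is small, $q\le2/\delta_0^2$. Let $\mathcal N(e)$ consist of the pairs contained in $B(i)\cup B(j)$.

If $f\notin\mathcal N(e)$ and $\delta_{ef}>\delta_0$, then exactly one index of $f$ lies in $B(i)\cup B(j)$. There are at most $Cp^3$ such couples, and each has $|\omega|\le2\delta_0$. By (12), they contribute at most $p^{-1/2}$.

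For $u=0,1,\dots$, consider the couples with $2^u\delta<\delta_{ef}\le\min\{2^{u+1}\delta,\delta_0\}$. By (i) and Lemma 2.4, they contribute at most $C\bar g^2p^{4+(36-100)2^u\delta}$. Since $\delta\ell\ge1$, the sum over $u$ is at most $C\bar g^2p^{4-64\delta}$.

*Step 4: proof of (iii).* If the pairs meet, say $i=k$, then $\omega=R_{jl}+R_eR_f\le\varepsilon_n$ by (5).

Suppose that they are disjoint. Let $a_1$ be the average of the negative parts of $R_{ik}$ and $R_{jl}$, and let $a_2$ be that of $R_{il}$ and $R_{jk}$. Since $e,f$ are not twins, $a_1,a_2\le1-\theta/2$. From $|v_i+v_j+v_k+v_l|^2\ge0$ and (5), we have $a_1+a_2\le1+12\tau$. Therefore
$$\omega\le a_1^2+a_2^2+32\tau^2\le1-\theta/2+C\tau.$$
Now use (12) and $4/(2-\theta/2)\ge2+\theta/2$. □

### 5.2. Proof of Lemma 2.7

*Proof.* We compare both events with a third one that depends only on the regression residuals.

Put $\delta=\ell^{-2/3}$ and $u=\ell^{-1/6}$. Write $X_f=Y+X_eB$, where $Y$ is independent of $X_e$ and the $2\times2$ regression matrix satisfies $\|B\|\le3\delta$. Let $V$ be either $X_e$ or $\tilde X_e$. In both cases $V$ is independent of $Y$, and its law is invariant under rotations of $\mathbb R^N$.

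For a positive definite $2\times2$ matrix $H$, put $\Psi(H)=\operatorname{artanh}(H_{12}/\sqrt{H_{11}H_{22}})-\zeta_f$. Define
$$Z_V=\Psi\big((Y+VB)^\top(Y+VB)/N\big),\qquad H=Y^\top Y/N+B^\top\Sigma_eB,\qquad T=\Psi(H).$$
The event $\{Z_V>s_f\}$ is $E_f$ when $V=X_e$, and is $E_f^e$ when $V=\tilde X_e$. It suffices to show, for both choices, that it differs from $\{T>s_f\}$ with probability $o(g_f)$.

*Step 1: the size of $Z_V-T$.* Note that $EH=\Sigma_f$. For a suitable $C$, the events
$$\mathcal Y=\{\|H-\Sigma_f\|\le C\tau\},\qquad\mathcal V=\{\|V^\top V/N-\Sigma_e\|\le C\tau\}$$
fail with probability $O(p^{-17})$. For $V=\tilde X_e$ this uses $g_e\ge p^{-3}$.

Put $\chi=\|Y^\top V\|/\sqrt N$. The arguments of $\Psi$ in $Z_V$ and $T$ differ by
$$B^\top(V^\top V/N-\Sigma_e)B+(Y^\top VB+B^\top V^\top Y)/N.$$
On $\mathcal Y\cap\mathcal V$, both arguments lie in a small neighborhood of the identity, where $\Psi$ is Lipschitz. Hence on this event
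$$|Z_V-T|\le C\Big(\delta^2\tau+\frac{\delta\chi}{\sqrt N}\Big)\le\frac{Cu(1+\chi)}{N\tau}.\tag{13}$$
On the same event, the columns of $Y$ and $V$ have length at most $2\sqrt N$. By rotation invariance, therefore,
$$P(\mathcal V,\ \chi\ge y\mid Y)\le C\mathrm e^{-y^2/C}\quad\text{on }\mathcal Y,\qquad y\ge0.\tag{14}$$

*Step 2: $T$ is rarely near the threshold.* By log-concavity and (4),
$$h(x)\le h(s_f)\mathrm e^{3N\tau|x-s_f|},\qquad h(s_f)\le CN\tau g_f.$$
Lemma 2.3(i) then gives, for every $w>0$,
$$P\big(|z_f-\zeta_f-s_f|\le w/(N\tau)\big)\le Cw\mathrm e^{3w}g_f.\tag{15}$$
Take $V=X_e$, so that $Z_V=z_f-\zeta_f$. By (13) and (14), on $\mathcal Y$ we have $|Z_V-T|\le Cu/(N\tau)$ with conditional probability at least $1/2$ given $Y$. Since $T$ is a function of $Y$, (15) implies
$$P\big(\mathcal Y,\ |T-s_f|\le uy/(N\tau)\big)\le Cuy\,\mathrm e^{Cuy}g_f,\qquad y\ge1.\tag{16}$$

*Step 3: conclusion.* Take either choice of $V$. Suppose that $\mathcal Y\cap\mathcal V$ holds, that $y-1\le\chi<y$ for an integer $y\ge1$, and that exactly one of $Z_V$ and $T$ exceeds $s_f$. Then $|T-s_f|\le Cuy/(N\tau)$ by (13). Conditioning on $Y$ and using (14) and (16), we obtain
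$$P\big(\{Z_V>s_f\}\triangle\{T>s_f\}\big)\le Cp^{-17}+Cug_f\sum_{y\ge1}y\,\mathrm e^{Cuy-(y-1)^2/C}=o(g_f).\qquad\square$$
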